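\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[letterpaper, top=2.54cm, bottom=2.54cm, left=2.18cm, right=2.18cm]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\sech}{sech}

\title{A Lewy Theorem for Two-Player Games with a Shared Actuator and a Common Effort Cost: Analytic Rigidity and Nonexistence of Regular Feedback Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
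This paper identifies an obstruction to feedback Nash equilibria in infinite-horizon two-player games without Brownian noise, in which both players drive one actuator and both pay for the total control effort. The coupled Hamilton--Jacobi system of such a game is a single complex equation. We first consider a second-order plant with analytic drift and velocity-damping Poisson jumps of finite intensity. The state costs are analytic up to smooth functions \(h_1,h_2\) of the position. Near a rest point where the two state costs differ, the system has a \(C^1\) solution \emph{if and only if} a fixed complex combination of \(h_1\) and \(h_2\) extends holomorphically to one side of the real axis. When \(h_2\) is analytic, this means that \(h_1\) is analytic. Suppose that the state costs are coercive and differ at all nonzero rest points, that \(h_2\) is analytic, and that \(h_1\) is nowhere analytic. Then no neighborhood of the origin carries a stationary equilibrium with locally Lipschitz feedback, or with locally bounded, almost everywhere continuous feedback and locally Lipschitz values. In arbitrary dimension, for jump-free linear plants with \(m\) inputs and \(\operatorname{rank}[B,AB]=2m\), generic smooth state costs admit no equilibrium with continuous feedback and \(C^{1,1}\) values bounded in time, even if the feedback may depend on time. An explicit example with jumps shows that nonexistence occurs arbitrarily close to a linear-quadratic game for which policy iteration is certified to converge.
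\end{abstract}

\section{Introduction}
\label{sec:introduction}
Two agents often act on a plant through the same channel while preferring different states. A driver and an assistance system turn one steering column, and two operators push one load. Such interactions are modeled as nonzero-sum differential games, whose feedback Nash equilibria are described by coupled Hamilton--Jacobi (HJ) equations~\cite{starr,basar}. The costs of the agents are rarely exactly quadratic. It is therefore important to know which costs admit an equilibrium at all.

For linear-quadratic (LQ) games, the HJ system reduces to coupled Riccati equations. Wang et al.~\cite{wang} gave a verifiable certificate under which simultaneous policy iteration converges to an equilibrium of an LQ jump-diffusion game, and they proposed the extension to nonlinear systems as future work. Handwerker et al.~\cite{hand1,hand2} studied local convergence of related iterations under state- and control-dependent noise. For a single decision maker, the passage from the LQ problem to a smooth nonlinear one is classical~\cite{lukes}; see~\cite{ehring} for policy iteration. For games, learning methods such as~\cite{vam} take a continuously differentiable solution of the HJ system as their target and assume that it exists.

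That assumption is known to be delicate. Bressan and Shen~\cite{bshen} showed that the finite-horizon Cauchy problem is in general ill posed. Bressan and Wang~\cite{bwang} analyzed the stability of the best reply map, and Averboukh~\cite{aver} gave a game whose HJ system has no classical solution. For a one-dimensional state, Bressan and Priuli~\cite{bpriuli} obtained existence results and counterexamples, and Bressan and Nguyen~\cite{bnguyen} proved that LQ equilibria are stable under nonlinear perturbations. Ill-posedness and instability do not decide whether a given smooth game has an equilibrium. They leave open equilibria far from the reference solution, with discontinuous feedback, or on small domains.

There are two technical difficulties in answering this question. First, nothing is known in advance about a possible equilibrium, so there is no solution around which to linearize. Second, even an unsolvable linearization would not suffice, since the quadratic terms of the HJ system might compensate for it.

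This paper overcomes both difficulties for games with a shared actuator and a common effort cost. The two real HJ equations are then the real and imaginary parts of one equation that is holomorphic in the gradient. For a second-order plant, this equation determines the controls at a rest point up to two choices, for every Lipschitz solution. Near either choice it is a nonlinear version of Mizohata's equation~\cite{mizohata}, and holomorphy prevents any compensation. The outcome is a nonlinear counterpart of Lewy's theorem~\cite{lewy} that a certain linear equation is solvable only for analytic data.

The contributions are the following three results.
\begin{enumerate}
\item \textbf{An exact solvability criterion.} For second-order plants with analytic drift and velocity-damping jumps, and state costs that are analytic up to smooth functions of the position, Theorem~\ref{thm:criterion} characterizes local solvability of the HJ system at rest points where the costs differ. If one player's cost is analytic, the system is solvable exactly when the other's is analytic too.

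\item \textbf{Nonexistence without a closeness assumption.} In the same class, with coercive costs that differ at nonzero rest points, Theorem~\ref{thm:nonexistence} shows that an analytic cost and \emph{any} nowhere analytic cost admit no regular stationary equilibrium on any neighborhood of the origin. Regular equilibria include all those with locally Lipschitz feedback, as well as those with piecewise continuous feedback and locally Lipschitz values. Theorem~\ref{thm:floor} bounds the HJ residual away from zero under any fixed gradient bound, wherever the criterion fails.

\item \textbf{Arbitrary dimension and time-dependent feedback.} For jump-free linear plants with \(\operatorname{rank}[B,AB]=2m\), Theorem~\ref{thm:generic} shows that generic smooth state costs admit no \(C^{1,1}\) solution bounded in time near any steady state, stationary or not.
\end{enumerate}

Several tools come from the theory of partial differential equations. Solving one fixed-point equation in both a real and a complex domain is Hopf's method for proving analyticity~\cite{hopf}. The proof of Theorem~\ref{thm:generic} uses peaked test functions and Baire category as in H\"ormander~\cite{hormander}, accumulating bumps as in Nirenberg~\cite{nirenberg}, and complex characteristics of nonlinear first-order equations as in~\cite{metivier,hanges}. Brownian noise and control-dependent jumps are not treated. Nondegenerate Brownian noise leads to a different, second-order theory~\cite{friedman}.

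Section~\ref{sec:formulation} formulates the game and derives the complex equation. Section~\ref{sec:main} proves the theorems. Section~\ref{sec:example} gives an explicit example, and Section~\ref{sec:conclusion} concludes.

\paragraph{Notation.}
Players are indexed by \(j\in\{1,2\}\), the opponent of \(j\) is \(j'\), and \(\ii=\sqrt{-1}\). The product \(p\cdot p'=\sum_l p_lp_l'\) is bilinear, also for complex vectors. Smooth means \(C^\infty\), and analytic means real-analytic. For noninteger \(\alpha>0\), \(C^\alpha(\R)\) is the H\"older space of bounded functions. A \(C^{1,1}\) function has a locally Lipschitz gradient. Squares have sides parallel to the axes. \(N\) is a Poisson random measure on \(\R_+\times\mathcal E\) with compensator \(\lambda(\dd e)\,\dd t\), where \(\Lambda:=\lambda(\mathcal E)<\infty\); the case \(\Lambda=0\) is allowed. Positive constants \(c,C\) may change from line to line.

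\section{Nash Equilibrium for Two-Player Games with a Shared Actuator}
\label{sec:formulation}
In this section, we formulate the game and reduce its equilibrium conditions to one complex equation. The state \(Z\in\R^n\) and the costs are given by
\begin{equation}
\label{eq:game}
\begin{aligned}
\dd Z(t)&=\bigl[F(Z)+B(b_1u_1+b_2u_2)\bigr]\dd t+\int_{\mathcal E}E(e)Z(t-)\,N(\dd t,\dd e),\\
J_j&=\mathbb E\int_0^\infty \ell_j(Z,u)\,\dd t,\qquad \ell_j(z,u):=q_j(z)+\tfrac12|u_1|^2+\tfrac12|u_2|^2,
\end{aligned}
\end{equation}
where \(u_j\in\R^m\), \(B\in\R^{n\times m}\), and \(b_1,b_2\) are nonzero real numbers. For scalar controls, any positive control weights with \(R_{11}R_{22}=R_{12}R_{21}\) reduce to this form by rescaling the costs and controls.

Put \(\J\phi(z):=\int_{\mathcal E}[\phi(z+E(e)z)-\phi(z)]\lambda(\dd e)\), and define the Hamiltonians
\[
\mathcal H_j(z,u;V_j):=\ell_j(z,u)+\nabla V_j\cdot\bigl[F+B(b_1u_1+b_2u_2)\bigr]+\J V_j .
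\]
The minimizer of \(\mathcal H_j\) in \(u_j\) is \(-b_jB^\top\nabla V_j\). Let \(\mathcal R_j(V_1,V_2)\) be the value of \(\mathcal H_j\) when both players use these minimizers. The HJ system is
\begin{equation}
\label{eq:hj}
\mathcal R_1(V_1,V_2)=\mathcal R_2(V_1,V_2)=0 .
\end{equation}
To a pair of real quantities \((\phi_1,\phi_2)\) we associate the complex quantity
\begin{equation}
\label{eq:combination}
\phi:=(b_1+\ii b_2)(b_1\phi_1-\ii b_2\phi_2)=b_1^2\phi_1+b_2^2\phi_2+\ii b_1b_2(\phi_1-\phi_2).
\end{equation}
This correspondence is a real-linear bijection. The symbols \(V,q,h,\mathcal R\) without a subscript always denote this combination.

\begin{lemma}[Complex form of the HJ system]
\label{lem:complex}
Wherever \(V_1\) and \(V_2\) are differentiable,
\[
\mathcal R=F\cdot\nabla V+\J V-\tfrac12(B^\top\nabla V)\cdot(B^\top\nabla V)+q .
\]
\end{lemma}
\begin{proof}
Only the quadratic terms need checking. Let \(p_j=B^\top\nabla V_j\), \(\mu=b_1^2p_1+b_2^2p_2\), and \(\nu=b_1b_2(p_1-p_2)\), so that \(B^\top\nabla V=\mu+\ii\nu\). The quadratic part of \(\mathcal R_j\) is \(-p_j\cdot\mu+\frac12(b_1^2|p_1|^2+b_2^2|p_2|^2)\). Moreover,
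\[
(b_1^2+b_2^2)(b_1^2|p_1|^2+b_2^2|p_2|^2)=|\mu|^2+|\nu|^2.
\]
Hence the quadratic part of \(\mathcal R\) is \(-(\mu+\ii\nu)\cdot\mu+\frac12(|\mu|^2+|\nu|^2)=-\frac12(\mu+\ii\nu)\cdot(\mu+\ii\nu)\).
\end{proof}

The following assumption is in force everywhere except in Section~\ref{subsec:dimension}.

\begin{assumption}[Second-order plant]
\label{ass:plant}
The state is \(z=(x,y)\in\R^2\), with \(F=(y,f(x,y))^\top\) and \(B=(0,1)^\top\). A jump with mark \(e\) sends \((x,y)\) to \((x,\gamma(e)y)\), where \(\gamma\) is measurable and \(0<\gamma\le1\). The state costs are \(q_j=q_j^0(x,y)+h_j(x)\). The functions \(f,q_1^0,q_2^0\) are analytic, and \(h_1,h_2\) are smooth.
\end{assumption}

Thus \(x\) is a position and \(y\) is a velocity. We call the points \((x,0)\) \emph{rest points}. By Lemma~\ref{lem:complex}, system~\eqref{eq:hj} becomes
\begin{equation}
\label{eq:complex}
p^2=f^2+2q+2yV_x+2\J V,\qquad p:=V_y-f .
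\end{equation}
The closed-loop acceleration is \(-\Re p\). Jumps preserve every square centered at a rest point, so~\eqref{eq:complex} is meaningful on such a square. For Lipschitz \(V\), both \(yV_x\) and \(\J V\) are \(O(|y|)\).

For statements about equilibria we also use the following condition.

\begin{assumption}
\label{ass:cost}
There is \(c>0\) with \(q_j(x,y)\ge cx^2\) for \(j=1,2\), and \(q_1(x,0)\ne q_2(x,0)\) for \(x\neq0\).
\end{assumption}

\begin{definition}
\label{def:equilibrium}
Let \(\Omega\) be an open neighborhood of the origin that is preserved by the jumps. A \emph{feedback profile} is a locally bounded Borel map \(k=(k_1,k_2):\Omega\to\R^2\), together with a Borel semiflow \((\varphi_t)_{t\ge0}\) on \(\Omega\) whose orbits are absolutely continuous solutions of \(\dot z=F(z)+B(b_1k_1(z)+b_2k_2(z))\). The closed-loop process follows \(\varphi\) between jumps, and \(V_j(z)\) is its cost from \(z\).

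The profile is a \emph{feedback Nash equilibrium on \(\Omega\)} if, for all \(z\in\Omega\) and both \(j\), the value \(V_j(z)\) is finite and does not exceed the cost \(J_j\) of any adapted solution of~\eqref{eq:game} that starts at \(z\), stays in \(\Omega\), and has \(u_j\) predictable and \(u_{j'}=k_{j'}(Z(t-))\). The equilibrium is \emph{regular} if \(k\) is continuous at almost every point and \(V_1,V_2\) are Lipschitz near each rest point of \(\Omega\).
\end{definition}

The choice \(\Omega=\R^2\) is allowed, and no growth condition is imposed.

\begin{lemma}[Equilibrium conditions]
\label{lem:dpp}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold.
\begin{enumerate}
\item[(i)] Near each rest point of \(\Omega\), a regular equilibrium satisfies~\eqref{eq:hj} and \(k_j=-b_j\partial_yV_j\) almost everywhere. Along every orbit segment there,
\begin{equation}
\label{eq:orbit}
V_j(\varphi_tz)-V_j(z)=-\int_0^t\bigl(\ell_j(\cdot,k)+\J V_j\bigr)(\varphi_sz)\,\dd s .
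\end{equation}
\item[(ii)] Every equilibrium with locally Lipschitz feedback is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix \(z_0=(x_0,0)\in\Omega\) and a small set \(\mathcal O=\{|x-x_0|+y^2/2\le\rho\}\subset\Omega\). Jumps preserve \(\mathcal O\). Call a curve \(z(t)=(x(t),\dot x(t))\) in \(\mathcal O\) with bounded \(\ddot x\) a \emph{path}. Player \(j\) can enforce any path until the first jump by using \(u_j=(\ddot x-f-b_{j'}k_{j'})/b_j\). Returning to the closed loop at the first jump or at time \(T\) gives
\begin{equation}
\label{eq:dpp}
V_j(z(0))\le e^{-\Lambda T}V_j(z(T))+\int_0^Te^{-\Lambda t}\Bigl[\ell_j+\int_{\mathcal E}V_j(x(t),\gamma(e)y(t))\lambda(\dd e)\Bigr]\dd t,
\end{equation}
with equality along orbits of \(\varphi\).

(i) The equality case shows that \(V_j(\varphi_tz)\) is absolutely continuous in \(t\), and differentiation gives~\eqref{eq:orbit}. Let \(z(0)\) be an interior point at which \(k\) is continuous and \(V_1,V_2\) are differentiable. Divide~\eqref{eq:dpp} by \(T\) and let \(T\to0\). Paths of constant acceleration give \(\mathcal H_j\ge0\) for every \(u_j\), with \(u_{j'}=k_{j'}(z(0))\). The orbit gives equality at \(u_j=k_j(z(0))\). This proves (i).

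(ii) The time-optimal path from a point of \(\mathcal O\) to \(z_0\) under \(|\ddot x|\le1\) has bounded duration. It stays in \(\mathcal O\), since \(|x-x_0|+y^2/2\) does not increase along it. By restarting after each jump, player \(j\) reaches \(z_0\) in bounded expected time with bounded running cost. Hence \(0\le V_j\le C+V_j(z_0)\) on \(\mathcal O\).

Now~\eqref{eq:dpp} gives \(V_j(z(0))-V_j(z(T))\le CT\) on paths, with \(C\) depending on the acceleration bound, and \(|V_j(\varphi_tz)-V_j(z)|\le Ct\) on orbits. A rest point and a nearby point can be joined in both directions by short paths with \(|\ddot x|\le1\). So \(V_j\) is continuous at the interior rest points.

Next let \(z,z'\) be at distance \(d\), near an interior point with \(y\ne0\). For a large constant \(C'\), the segment from \(z'\) to \(\varphi_{C'd}z\) has bounded slope, and its \(x\)-increment has the sign of \(y\). It is therefore a path of bounded acceleration and duration \(O(d)\). Thus \(V_j(z')\le V_j(z)+Cd\), and \(V_j\) is locally Lipschitz off the line \(y=0\).

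The argument for (i) now applies almost everywhere, so \(\partial_yV_j=-k_j/b_j\) is Lipschitz. So is \(\J V_j\), which is an integral of \(\partial_yV_j\) over vertical segments. By~\eqref{eq:hj}, \(y\,\partial_xV_j\) agrees with a Lipschitz function \(\psi\). Since \(V_j\) is bounded, the integral of \(\psi(\cdot,y)\) over any small interval tends to \(0\) as \(y\to0\). Hence \(\psi(\cdot,0)=0\), and \(\partial_xV_j=\psi/y\) is bounded near \(z_0\).
\end{proof}

\section{Analytic Rigidity and Nonexistence of Regular Equilibria}
\label{sec:main}
In this section, we characterize local solvability of the HJ system and draw the consequences for equilibria and for policy iteration. We then turn to arbitrary state dimension.

\subsection{An exact criterion for local solvability}

\begin{definition}
A complex function of \(x\) is \emph{one-sided analytic at \(x_0\)} if, near \(x_0\), it is the restriction of a function that is continuous on a closed upper or lower half-disc centered at \(x_0\) and holomorphic in its interior. A \emph{single-branch solution} near a rest point is a Lipschitz function \(V\) on a square centered there such that~\eqref{eq:complex} holds almost everywhere, and either \(\Re p\ge0\) almost everywhere or \(\Re p\le0\) almost everywhere.
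\end{definition}

Fix a rest point \(z_0=(x_0,0)\) with \(q_1(z_0)\ne q_2(z_0)\). In this subsection we translate \(x_0\) to \(0\) and move constants into \(q_j^0\), so that \(h(0)=0\). Let \(a\) be a square root of \(f(z_0)^2+2q(z_0)\). Since \(\Im q(z_0)\neq0\), both \(\Re a\) and \(\Im a\) are nonzero. The substitution \(V=\int_0^yf(x,y')\,\dd y'+ay+w\) gives \(p=a+w_y\) and turns~\eqref{eq:complex} into
\begin{equation}
\label{eq:normal}
yw_x-aw_y-\tfrac12w_y^2+\J w+g(x,y)+h(x)=0,
\end{equation}
where \(g\) is analytic near \(0\) and \(g(0)=0\).

For a single-branch solution, \eqref{eq:complex} gives \(p^2=a^2+O(|z|)\). Choosing the root \(a\) whose real part has the sign of \(\Re p\), we obtain
\begin{equation}
\label{eq:pinned}
w_y=O(|z|)\quad\text{almost everywhere near }0 .
\end{equation}
Thus the nonlinearity in~\eqref{eq:normal} is automatically small.

\begin{lemma}[H\"older continuity of the controls]
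\label{lem:holder}
If \(w\) is Lipschitz and satisfies~\eqref{eq:normal} and~\eqref{eq:pinned} almost everywhere, then \(yw_x\) and \(w_y\) are H\"older continuous with exponent \(1/6\) near \(0\).
\end{lemma}
\begin{proof}
Since \(a\notin\R\), the operator \(\partial_x-a\partial_\tau\) is elliptic. The Calder\'on--Zygmund inequality gives \(\|\nabla\phi\|_{L^4}\le C_a\|\phi_x-a\phi_\tau\|_{L^4}\) for compactly supported Lipschitz \(\phi\). Choose \(\rho\) so small that \(|w_y|\le1/(2C_a)\) on \([-\rho,\rho]^2\). The function \(M:=\J w+g+h\) is Lipschitz there.

Let \(D=(w(x+\sigma,y)-w(x,y))/\sigma\), which is bounded uniformly in small \(\sigma\). On either side of the line \(y=0\), use the coordinate \(\tau=y^2/2\). Subtracting two copies of~\eqref{eq:normal} and dividing by \(\sigma y\) gives
\[
D_x-(a+\beta)D_\tau=O(1/|y|),\qquad \beta:=\tfrac12\bigl(w_y(x+\sigma,y)+w_y(x,y)\bigr).
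\]
For small \(Y>0\), take a cutoff \(\chi(x,\tau)\) that equals \(1\) where \(|x|\le\rho/2\) and \(Y\le|y|\le\rho/2\), is supported where \(|x|\le3\rho/4\) and \(Y/2\le|y|\le3\rho/4\), and satisfies \(|\nabla\chi|\le CY^{-2}\). Apply the inequality to \(\chi D\) and absorb the term containing \(\beta\). This gives \(\|\nabla(\chi D)\|_{L^4}\le CY^{-2}\). By Morrey's inequality and the limit \(\sigma\to0\), the \(C^{1/2}\) seminorm of \(w_x\) on \(\{|x|\le\rho/2,\ Y\le\pm y\le\rho/2\}\) is at most \(CY^{-2}\).

Consider two points at a small distance \(d\), and put \(Y=d^{1/6}\). If both have \(|y|\ge Y\), they lie on the same side, and the values of \(yw_x\) differ by at most \(Cd+CY^{-2}d^{1/2}\le Cd^{1/6}\). Otherwise both have \(|y|\le2Y\), and both values are \(O(d^{1/6})\). Hence \(yw_x\in C^{1/6}\). Finally, \(w_y=\Psi(yw_x+M)\) near \(0\), where \(\Psi\) is the holomorphic local inverse of \(\zeta\mapsto a\zeta+\zeta^2/2\).
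\end{proof}

We next study the linear part of~\eqref{eq:normal} on a strip. Fix a noninteger \(\alpha>0\). For \(\delta\ge0\), let \(X_\delta\) be the space of continuous functions on
\[
\{(s,\eta)\in\C\times[-1,1]:\ 0\le\Im s\le\delta(1-\eta^2)\}
\]
that are holomorphic in \(s\) in the interior of each slice and satisfy
\[
\|\phi\|_{X_\delta}:=\sup_{|\eta|\le1}\ \sup_{0\le\sigma\le\delta(1-\eta^2)}\|\phi(\cdot+\ii\sigma,\eta)\|_{C^\alpha(\R)}<\infty .
\]
This is a Banach space on which multiplication is a bounded bilinear map. Restriction to real \(s\) embeds \(X_\delta\) in \(X_0\) with norm at most one. Since \(|\gamma\eta|\le|\eta|\), the operator \(\J\phi=\int_{\mathcal E}[\phi(s,\gamma(e)\eta)-\phi(s,\eta)]\lambda(\dd e)\) is bounded on \(X_\delta\).

\begin{lemma}[Linear estimates]
\label{lem:linear}
Suppose that \(\theta:=1/(2a)\) has \(\Im\theta>0\). Put \(\delta_1=\frac12\Im\theta\) and \(\delta_2=2\Im\theta\).
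\begin{enumerate}
\item[(i)] There is a linear operator \(\mathcal K\), bounded from \(X_0\) to \(X_0^3\) and from \(X_{\delta_1}\) to \(X_{\delta_1}^3\), with the following property. Let \(v,u,\kappa,G\in X_0\), with \(\kappa\) independent of \(\eta\), satisfy
\begin{equation}
\label{eq:linear}
u=v_\eta,\qquad \eta v_s-au=G+\kappa
\end{equation}
in the sense of distributions. Then \(U:=(v,u,\kappa)-\mathcal KG\) belongs to \(X_{\delta_1}^3\), and \(\|U\|_{X_{\delta_1}}\le C\|(v,u,\kappa,G)\|_{X_0}\).
\item[(ii)] There is a bounded linear operator \(\mathcal K':X_{\delta_2}\to X_{\delta_2}^2\) such that \((v,u)=\mathcal K'G\) solves~\eqref{eq:linear} with \(\kappa=0\).
\end{enumerate}
\end{lemma}
\begin{proof}
We use a smooth Littlewood--Paley decomposition \(I=\Delta_0+\sum_{l\ge1}(\Delta_l^++\Delta_l^-)\) in \(s\), where \(\Delta_l^\pm\) localizes to the frequencies \(\pm[2^{l-1},2^{l+1}]\). Recall that \(\|\Delta_l^\pm\phi\|_\infty\le C2^{-l\alpha}\|\phi\|_{C^\alpha}\), and that conversely a sum of functions with these spectra and bounds \(O(2^{-l\alpha})\) lies in \(C^\alpha\)~\cite[Chapter~2]{bcd}. A bounded function \(\phi\) with spectrum in \(\pm[2^{l-1},2^{l+1}]\) is entire and satisfies
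\begin{equation}
\label{eq:block}
\|\phi'\|_\infty\le C2^l\|\phi\|_\infty,\qquad \|\phi(\cdot\pm\ii\sigma)\|_\infty\le Ce^{-c2^l\sigma}\|\phi\|_\infty,\quad\sigma\ge0 .
\end{equation}

(i) Let \(\delta\in\{0,\delta_1\}\), and write \(G_l=\Delta_l^-G\). Applying~\eqref{eq:block} from the top edge of a slice gives
\begin{equation}
\label{eq:margin}
|G_l(s,t)|\le C2^{-l\alpha}\|G\|_{X_\delta}\exp\bigl(-c2^l[\delta(1-t^2)-\Im s]\bigr)\qquad\text{if }\Im s\le\delta(1-t^2).
\end{equation}
Given a solution of~\eqref{eq:linear}, define \(v_l,\kappa_l\) in the same way and put \(\phi^\pm=v(\cdot,\pm1)\). The equation at \(\eta=\pm1\) shows that \(\|\phi^\pm\|_{C^{1+\alpha}}\le C\|(v,u,\kappa,G)\|_{X_0}\). The blocks are entire in \(s\), so we may integrate along the complex characteristics \(s+\theta\eta^2=\text{const}\). For \(\pm\eta\ge0\), this yields
\begin{equation}
\label{eq:inward}
v_l(s,\eta)=\phi_l^\pm\bigl(s-\theta(1-\eta^2)\bigr)+\frac1a\int_\eta^{\pm1}(G_l+\kappa_l)\bigl(s-\theta(t^2-\eta^2),t\bigr)\,\dd t .
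\end{equation}
The two formulas agree at \(\eta=0\) exactly when
\begin{equation}
\label{eq:matching}
\int_{-1}^1\kappa_l(s-\theta t^2)\,\dd t=-\int_{-1}^1G_l(s-\theta t^2,t)\,\dd t-a(\phi_l^+-\phi_l^-)(s-\theta).
\end{equation}
The left side is a Fourier multiplier applied to \(\kappa_l\). As \(\xi\to-\infty\), its symbol is
\[
\int_{-1}^1e^{-\ii\xi\theta t^2}\dd t=\Bigl(\frac{\pi}{-\ii\theta|\xi|}\Bigr)^{1/2}+O(e^{-c|\xi|}),
\]
and each derivative of the error is also exponentially small. For \(l\ge l_0(\theta)\), the multiplier is therefore invertible on the \(l\)-th block, and its inverse has \(L^\infty\) operator norm at most \(C2^{l/2}\).

For \(l\ge l_0\) and arbitrary data \(G\in X_\delta\), \(\phi^\pm\in C^{1+\alpha}\) of total norm one, equations~\eqref{eq:matching} and~\eqref{eq:inward} thus define \(\kappa_l\) and \(v_l\) uniquely and linearly. We estimate them. If \(\Im s\le\delta\), then
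\[
\delta(1-t^2)-\Im(s-\theta t^2)\ge(\Im\theta-\delta)t^2 .
\]
By~\eqref{eq:block} and~\eqref{eq:margin}, the right side of~\eqref{eq:matching} is at most \(C2^{-l\alpha}2^{-l/2}\). Hence \(|\kappa_l|\le C2^{-l\alpha}\) for \(\Im s\le\delta\), and \(\kappa_l\) also obeys the bound~\eqref{eq:margin}, with the norm of the data in place of \(\|G\|_{X_\delta}\).

If \(\Im s\le\delta(1-\eta^2)\), the integrand in~\eqref{eq:inward} is likewise at most \(C2^{-l\alpha}e^{-c2^l(t^2-\eta^2)}\). Moreover,
\[
2^l|\eta|\int_{|\eta|}^1e^{-c2^l(t^2-\eta^2)}\dd t\le2^l\int_{|\eta|}^1te^{-c2^l(t^2-\eta^2)}\dd t\le C .
\]
The boundary term in~\eqref{eq:inward} and its \(s\)-derivative are \(O(2^{-l\alpha})\). Therefore \(v_l\), \(\eta\partial_sv_l\), and \(\partial_\eta v_l=(\eta\partial_sv_l-G_l-\kappa_l)/a\) are all \(O(2^{-l\alpha})\). It follows that \(\sum_{l\ge l_0}(v_l,\partial_\eta v_l,\kappa_l)\) converges uniformly and has norm at most \(C\) in \(X_\delta^3\).

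Define \(\mathcal KG\) to be this sum for \(\phi^\pm=0\). For a solution of~\eqref{eq:linear}, the remainder \(U\) has two parts. One is the sum for the data \(G=0\) and \(\phi^\pm=v(\cdot,\pm1)\), which we have just bounded in \(X_{\delta_1}^3\). The other consists of the positive-frequency blocks and finitely many low-frequency blocks of \((v,u,\kappa)\). It extends upward with the required bound by~\eqref{eq:block}.

(ii) Set \(v(s,\eta)=-a^{-1}\int_0^\eta G(s+\theta(\eta^2-t^2),t)\,\dd t\). For \(0\le\Im s\le\delta_2(1-\eta^2)\), the argument of \(G\) is at distance at least \((\eta^2-t^2)\Im\theta\) from both edges of its slice. By~\eqref{eq:block}, the \(l\)-th blocks of the integrand, of either sign, are at most \(C2^{-l\alpha}e^{-c2^l|\eta|(|\eta|-|t|)}\|G\|_{X_{\delta_2}}\). Integration in \(t\) bounds the blocks of \(v\) and \(\eta v_s\) by \(C2^{-l\alpha}\|G\|_{X_{\delta_2}}\). The block \(\Delta_0\) is bounded directly, and \(u:=v_\eta=(\eta v_s-G)/a\).
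\end{proof}

We can now state the solvability criterion.

\begin{theorem}[Analytic rigidity]
\label{thm:criterion}
Let Assumption~\ref{ass:plant} hold, and let \(z_0=(x_0,0)\) satisfy \(q_1(z_0)\ne q_2(z_0)\). The following are equivalent:
\begin{enumerate}
\item[(i)] the HJ system~\eqref{eq:hj} has a \(C^1\) solution near \(z_0\);
\item[(ii)] it has a single-branch solution near \(z_0\);
\item[(iii)] \(b_1h_1+\ii b_2h_2\) is one-sided analytic at \(x_0\).
\end{enumerate}
If \(h_2\) is analytic near \(x_0\), or if \(h_2=h_1\), these conditions hold exactly when \(h_1\) is analytic near \(x_0\).
\end{theorem}
\begin{proof}
By~\eqref{eq:combination} and complex conjugation, (iii) holds exactly when \(h\) is one-sided analytic. If (i) holds, then \(p\) is continuous and \(p(z_0)=\pm a\), which gives (ii).

\textbf{Localization.} For small \(\varepsilon,r>0\), introduce coordinates \((s,\eta)\in\R\times[-1,1]\) by
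\[
x=x(s):=r\tanh\varepsilon s,\qquad y=\rho(s)\eta,\qquad\rho(s):=\sqrt{r\varepsilon}\,\sech\varepsilon s,
\]
and write \(w=\rho(s)v(s,\eta)\). These coordinates cover a lens-shaped neighborhood of \(0\). Since \(x'(s)=\rho(s)^2\),
\[
w_y=v_\eta,\qquad yw_x=\eta v_s-\varepsilon\eta\tanh(\varepsilon s)(v-\eta v_\eta),\qquad\J w=\rho\,\J v .
\]
Thus~\eqref{eq:normal} becomes~\eqref{eq:linear} with \(\kappa(s)=-h(x(s))\) and
\[
G=\mathcal G(v,u):=\varepsilon\eta\tanh(\varepsilon s)(v-\eta u)+\tfrac12u^2-\rho\,\J v-g(x(s),\rho(s)\eta).
\]
For small \(\varepsilon\), the functions \(\tanh\varepsilon s\) and \(\sech\varepsilon s\) are holomorphic and uniformly bounded on \(|\Im s|\le2|\Im\theta|+1\). Suppose that \(\Im\theta>0\), and let \(\delta\in\{0,\delta_1,\delta_2\}\). On the ball of radius \(R\) in \(X_\delta^2\), we then have
\begin{equation}
\label{eq:small}
\operatorname{Lip}\mathcal G\le C(\varepsilon+R+\sqrt r),\qquad\|\mathcal G(0,0)\|_{X_\delta}\le C\sqrt r .
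\end{equation}
Fix \(\varepsilon\) and \(R\) so small that \(\mathcal K\mathcal G\) and \(\mathcal K'\mathcal G\) have Lipschitz constant at most \(1/2\) on the corresponding balls for all small \(r\).

\textbf{(ii) implies (iii).} Choose \(a\) so that~\eqref{eq:pinned} holds. Conjugating~\eqref{eq:normal} if necessary, assume \(\Im\theta>0\). Take \(\alpha=1/6\). Subtract from \(w\) the affine function of \(x\) that agrees with \(w\) at \((\pm r,0)\). This adds to \(g\) a multiple of \(y\) whose coefficient is bounded uniformly in \(r\), so~\eqref{eq:small} is unaffected.

We claim that \(v\), \(u=v_\eta\), and \(\kappa\) tend to \(0\) in \(X_0\) as \(r\to0\). The map \(s\mapsto(x(s),\rho(s)\eta)\) and its derivative are \(O(\sqrt r)\). Lemma~\ref{lem:holder} and \(w_y(0)=0\) therefore give \(\|u\|_{X_0}\le Cr^{1/12}\), and clearly \(\|\kappa\|_{X_0}\le Cr\). Also,
\[
|w(x(s),0)|\le C(r-|x(s)|)\le Cr\sech^2\varepsilon s.
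\]
Hence \(v(s,0)=w(x(s),0)/\rho(s)\) and its \(s\)-derivative are \(O(\sqrt r)\) for the fixed \(\varepsilon\). The claim follows from \(v=v(s,0)+\int_0^\eta u\).

By Lemma~\ref{lem:linear}(i),
\begin{equation}
\label{eq:fixed}
(v,u,\kappa)=U+\mathcal K\mathcal G(v,u),\qquad\|U\|_{X_{\delta_1}}\to0\quad\text{as }r\to0 .
\end{equation}
Fix a small \(r\) and regard \(U\) as given. The first two components of~\eqref{eq:fixed} form a fixed-point equation for \((v,u)\). By~\eqref{eq:small}, its right side is a contraction of the closed \(R\)-ball into itself, both in \(X_0^2\) and in \(X_{\delta_1}^2\). The fixed point in \(X_{\delta_1}^2\) restricts to a fixed point in the ball of \(X_0^2\), so it equals \((v,u)\). The third component of~\eqref{eq:fixed} now gives \(\kappa\in X_{\delta_1}\). The map \(s\mapsto x(s)\) is biholomorphic near \(0\) and preserves the upper side of the real axis. Hence \(h\) extends holomorphically to an upper half-disc.

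\textbf{(iii) implies (i).} After conjugating the equation if necessary, \(h\) extends to an upper half-disc. The extension is smooth up to the real axis near \(0\), because its boundary values are smooth. Of the two roots \(\pm a\), choose the one with \(\Im\theta>0\), and take \(\alpha=3/2\). Then \(\|\kappa\|_{X_{\delta_2}}\le Cr\). For small \(r\), the contraction principle solves \((v,u)=\mathcal K'(\mathcal G(v,u)+\kappa)\) in \(X_{\delta_2}^2\). Both \(v_\eta=u\) and \(v_s\) are continuous, the latter because \(\alpha>1\). So \(w=\rho v\) is a \(C^1\) solution of~\eqref{eq:normal} in the lens.

For the last assertion, (iii) reduces in both cases to one-sided analyticity of the real function \(h_1\). By Schwarz reflection, this is analyticity.
\end{proof}

\begin{remark}
Condition (iii) says that, up to sign, \(b_1h_1\) and \(b_2h_2\) are boundary values of conjugate harmonic functions. One player's position cost thus determines the other's, up to that sign and an analytic term. The sufficiency of (iii) concerns the HJ system near \(z_0\); it does not assert that an equilibrium exists on an invariant domain.
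\end{remark}

\subsection{Consequences for equilibria and policy iteration}
A discontinuous feedback might switch between the two branches \(p\approx\pm a\). The next lemma excludes this near a point where the closed loop turns around.

\begin{lemma}
\label{lem:turning}
Under Assumptions~\ref{ass:plant} and~\ref{ass:cost}, the values of a regular equilibrium form a single-branch solution near some rest point \((x_0,0)\) with \(x_0>0\).
\end{lemma}
\begin{proof}
Jumps preserve the quadrant \(\{x>0,\ y>0\}\), and \(x\) increases there. If no orbit left this quadrant, the cost from any of its points in \(\Omega\) would be infinite. Hence some orbit has \(y(t)>0\) for \(t<t_0\) and reaches \(z_0=(x_0,0)\), \(x_0>0\), at time \(t_0\).

Let \(W=\Re V\), with Lipschitz constant \(L\) near \(z_0\). Choose \(c>0\) and a small open square about \(z_0\) on which \(\Re q\ge3c\), \(|\J W|\le c\), and \(L|y|\le c\). Along any orbit segment in this square, \(W\) decreases at rate at least \(2c\) by~\eqref{eq:orbit}, while \(L|\dot x|\le c\). Therefore, for \(t<t'\),
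\begin{equation}
\label{eq:descent}
W(\bar x,y(t'))\le W(\bar x,y(t))-c(t'-t),\qquad\bar x\in\{x(t),x(t')\}.
\end{equation}
An orbit starts from every point. Taking \(\bar x=x(t)\) in~\eqref{eq:descent} thus shows that no section \(W(x,\cdot)\) has a local minimum in the square. Taking \(t'=t_0\) and \(\bar x=x_0\) on the orbit above gives a small \(y_1>0\) with \(W(x_0,y_1)>W(x_0,0)\).

By continuity, there is \(\rho\in(0,y_1)\) such that \(W(x,y_1)>W(x,y)\) whenever \(|x-x_0|\le\rho\) and \(|y|\le\rho\). For such \(x\), the function \(W(x,\cdot)\) is nondecreasing on \([-\rho,\rho]\). Indeed, if \(y<y'\) in this interval and \(W(x,y)>W(x,y')\), its minimum over \([y,y_1]\) would be attained in the interior. Hence \(f+\Re p=W_y\ge0\) almost everywhere near \(z_0\).

By Lemma~\ref{lem:dpp} and~\eqref{eq:complex}, \(p\) is within \(O(|z-z_0|)\) of \(\{a,-a\}\). Since \((\Re a)^2\ge\Re(a^2)=f(z_0)^2+2\Re q(z_0)>f(z_0)^2\), only the root with positive real part is compatible with \(W_y\ge0\).
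\end{proof}

\begin{theorem}[Nonexistence of regular equilibria]
\label{thm:nonexistence}
Let Assumptions~\ref{ass:plant} and~\ref{ass:cost} hold.
\begin{enumerate}
\item[(i)] If a regular feedback Nash equilibrium exists on some \(\Omega\), then \(b_1h_1+\ii b_2h_2\) is one-sided analytic at some \(x_0>0\).
\item[(ii)] If an equilibrium on \(\Omega\) has locally Lipschitz feedback, or is regular with continuous feedback, then this holds at every \(x_0\ne0\) with \((x_0,0)\in\Omega\).
\item[(iii)] If \(h_2\) is analytic and \(h_1\) is nowhere analytic, no regular feedback Nash equilibrium exists on any \(\Omega\). In particular, none has locally Lipschitz feedback.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:turning} and Theorem~\ref{thm:criterion}. In part (ii), Lemma~\ref{lem:dpp} shows that \(V\) is a Lipschitz solution near \((x_0,0)\) and that \(p\) has a continuous representative. Its value at \((x_0,0)\) is \(\pm a\), so \(V\) is a single-branch solution and Theorem~\ref{thm:criterion} applies. Part (iii) follows from (i), the last assertion of Theorem~\ref{thm:criterion}, and Lemma~\ref{lem:dpp}(ii).
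\end{proof}

Learning algorithms look for approximate solutions. We now show that these are obstructed as well, as long as their gradients stay bounded.

\begin{theorem}[Lower bound on the residual]
\label{thm:floor}
In the setting of Theorem~\ref{thm:criterion}, suppose that condition (iii) fails. For every closed square \(Q\) centered at \(z_0\) and every \(L>0\), there is \(c_*>0\) such that
\[
\max_{j=1,2}\ \sup_Q|\mathcal R_j(V_1,V_2)|\ge c_*
\]
for all \(V_1,V_2\in C^1(Q)\) with \(|\nabla V_1|,|\nabla V_2|\le L\).
\end{theorem}
\begin{proof}
Otherwise there is a sequence \(V^l\) with these gradient bounds whose residuals tend to \(0\) uniformly. Normalize \(V^l(z_0)=0\), and pass to a uniformly convergent subsequence with limit \(V\). Equation~\eqref{eq:complex} holds for \(V^l\) up to \(o(1)\). Hence, on a smaller square \(Q'\) and for large \(l\), the function \(p^l=V_y^l-f\) takes values in the two discs of radius \(\frac12\min(|\Re a|,|\Im a|)\) about \(\pm a\). By continuity it stays in one of them. Passing to a further subsequence, we may assume that this is the disc about \(a\).

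Let \(\mathcal Z=y\partial_x-(\Re a)\partial_y\). For compactly supported \(\phi\in C^1\), integration by parts gives \(2\ii\Im\int\mathcal Z\phi\,\overline{\phi_y}=-\int\phi_x\bar\phi\). Expanding the norm of \(y\phi_x-a\phi_y=\mathcal Z\phi-\ii(\Im a)\phi_y\), we obtain
\begin{equation}
\label{eq:commutator}
(\Im a)^2\|\phi_y\|_{L^2}^2\le\|y\phi_x-a\phi_y\|_{L^2}^2+|\Im a|\,\|\phi\|_{L^2}\|\phi_x\|_{L^2}.
\end{equation}
Take \(\phi=\chi(V^l-V^{l'})\), with a cutoff \(\chi\) supported in \(Q'\). As \(l,l'\to\infty\), the last term of~\eqref{eq:commutator} tends to \(0\). Subtracting the two equations gives \(y\phi_x-a\phi_y=\beta\phi_y+o(1)\), where \(\beta=\frac12(p^l+p^{l'})-a\) satisfies \(|\beta|\le\frac12|\Im a|\). Thus \(\|\phi_y\|_{L^2}\to0\).

Consequently \(V_y^l\) converges in \(L^2\) near \(z_0\), while \(V_x^l\) converges weakly. The limit \(V\) is a single-branch solution, contrary to Theorem~\ref{thm:criterion}.
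\end{proof}

\begin{remark}[Policy iteration]
\label{rem:pi}
For~\eqref{eq:game}, the nonlinear form of the simultaneous policy iteration in~\cite{wang} is
\[
\mathcal H_j\bigl(z,k^{(l)}(z);V_j^{(l+1)}\bigr)=0,\qquad k_j^{(l+1)}=-b_j\partial_yV_j^{(l+1)} .
\]
Suppose that its values are \(C^1\) with uniformly bounded gradients on \(Q\). Then the residual of the \((l+1)\)-th pair is at most \(C|k^{(l+1)}-k^{(l)}|\) for \(l\ge1\). Under the hypotheses of Theorem~\ref{thm:floor}, it follows that \(\inf_{l\ge1}\sup_Q|k^{(l+1)}-k^{(l)}|>0\).
\end{remark}

\begin{remark}[Nearby games]
For fixed \(Q\) and \(L\), Theorem~\ref{thm:floor} also excludes \(C^1\) solutions with gradient bound \(L\) in every game whose residuals differ from \(\mathcal R_j\) by less than \(c_*\) on such pairs. This includes polynomial state costs close to \(q_j\) on \(Q\) and slightly unequal effort weights. The size of this neighborhood depends on \(Q\) and \(L\).
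\end{remark}

\subsection{Arbitrary dimension and time-dependent feedback}
\label{subsec:dimension}
In this subsection, Assumptions~\ref{ass:plant} and~\ref{ass:cost} are replaced by the following one.

\begin{assumption}
\label{ass:rank}
There are no jumps, \(F(z)=Az\), and \(\operatorname{rank}[B,AB]=2m\).
\end{assumption}

This covers every controllable single-input plant with \(n\ge2\), and every fully actuated linear mechanical system. The steady states form the subspace \(\Sigma=\{z:Az\in\operatorname{Range}B\}\), of dimension at least \(m\).

We now allow feedback \(k(t,z)\), and require the Nash inequalities from every initial time and state. If the feedback is continuous and the values are \(C^1\), the usual dynamic programming argument with short constant deviations gives \(\partial_tV_j+\mathcal R_j=0\). By Lemma~\ref{lem:complex}, this reads
\begin{equation}
\label{eq:time}
\partial_tV+Az\cdot\nabla V-\tfrac12(B^\top\nabla V)\cdot(B^\top\nabla V)+q(z)=0 .
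\end{equation}
Fix a nonzero smooth function \(\psi\ge0\) supported in \(\{1\le|z|\le2\}\). For \(z_0\in\Sigma\) and \(l_0\ge1\), put
\begin{equation}
\label{eq:bumps}
\Psi(z):=\sum_{l\ge l_0}r_l^{\,l}\,\psi\Bigl(\frac{z-z_0}{r_l}\Bigr),\qquad r_l:=2^{-6^l}.
\end{equation}
This function is smooth, and it tends to \(0\) with all derivatives as \(l_0\to\infty\).

\begin{lemma}
\label{lem:bumps}
Let Assumption~\ref{ass:rank} hold. Let \(q_1=q_1^0+\Psi\) and \(q_2=q_2^0\), where \(q_1^0,q_2^0\) are analytic near \(z_0\in\Sigma\). Then every \(C^{1,1}\) solution of~\eqref{eq:time} near \((0,z_0)\) satisfies \(\Im B^\top\nabla V(0,z_0)=0\).
\end{lemma}
\begin{proof}
Suppose not. Write \(\hat z=(t,z)\), \(\hat z_0=(0,z_0)\), \(d=\hat z-\hat z_0\), and \(\hat p=(p_t,p)\). Define the holomorphic Hamiltonian
\[
H(\hat z,\hat p)=p_t+Az\cdot p-\tfrac12(B^\top p)\cdot(B^\top p)+q^0(z).
\]
On the graph \(\hat p=\nabla_{\hat z}V\), we have \(H=-c_1\Psi\), where \(c_1=b_1(b_1+\ii b_2)\ne0\).

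\textbf{Complex characteristics.} Write \(Az_0=B\nu\) and \(\zeta=\nu-B^\top\nabla V(\hat z_0)\), so that \(\Im\zeta\ne0\). By the rank condition, there is a real \(\xi\) with \(B^\top\xi=0\) and \(\xi\cdot AB\Im\zeta\ne0\). Put
\[
x=\xi\cdot(z-z_0),\qquad y=\xi\cdot Az,\qquad a=-\xi\cdot AB\zeta .
\]
Both \(x\) and \(y\) vanish at \(z_0\). Changing the sign of \(\xi\) if necessary, assume \(\Im(1/a)>0\).

Along the holomorphic Hamiltonian flow of \(H\), we have \(\dot x=y\) everywhere, and \(\dot y=-a\) at the base point \((\hat z_0,\nabla_{\hat z}V(\hat z_0))\). By the implicit function theorem, the flow from a nearby point reaches \(\{y=0\}\) at a small complex time \(T\) that depends holomorphically on that point. Denote the position and momentum there by \(\pi\) and \(P\). Since \(T=0\) when \(y=0\), and since \(\dot x=y\) vanishes at time \(T\),
\begin{equation}
\label{eq:expansions}
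T=yT_1,\qquad\pi=\hat z+y\pi_1,\qquad x\circ\pi=x+y^2\theta_1 .
\end{equation}
Here \(T_1,\pi_1,\theta_1\) are holomorphic, with \(T_1=1/a\) and \(\theta_1=1/(2a)\) at the base point. The action \(\mathcal A=\int_0^T(\hat p\cdot H_{\hat p}-H)\) satisfies the first variation formula \(\dd\mathcal A=P\cdot\dd\pi-\hat p\cdot\dd\hat z-H\,\dd T\).

Evaluate all these functions on the graph of \(\nabla_{\hat z}V\). They become Lipschitz functions of \(\hat z\), and \(S:=V+\mathcal A\) satisfies
\begin{equation}
\label{eq:action}
\dd S=P\cdot\dd\pi+c_1\Psi\,\dd T\quad\text{almost everywhere}.
\end{equation}

\textbf{An integral identity.} Complete \(y\) to real linear coordinates \((y,w_1,\ldots,w_n)\) on \(\R^{n+1}\), and let \(\omega=\dd(w_1\circ\pi)\wedge\cdots\wedge\dd(w_n\circ\pi)\). Since \(y\circ\pi=0\), the wedge product of \(\omega\) with the differential of any component of \(\pi\) vanishes. By~\eqref{eq:expansions},
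\[
\dd T\wedge\omega=a^{-1}\bigl(1+O(|d|)\bigr)\,\dd y\wedge\dd w_1\wedge\cdots\wedge\dd w_n .
\]
Define \(\Phi=x\circ\pi+\ii\mu\,(\pi-\hat z_0)\cdot(\pi-\hat z_0)\). For small \(\mu>0\) and near \(\hat z_0\), \eqref{eq:expansions} gives
\[
\Im\Phi\ge cy^2+\mu\bigl(\tfrac12|d|^2-Cy^2\bigr)\ge\tfrac\mu2|d|^2 .
\]
Let \(\chi\ge0\) be a cutoff with small support that equals \(1\) near \(\hat z_0\). Stokes' theorem for Lipschitz functions gives \(\int\dd(\chi Se^{\ii\tau\Phi})\wedge\omega=0\). We have \(\dd\Phi\wedge\omega=0\), and \(\dd\chi\) vanishes near \(\hat z_0\). So~\eqref{eq:action} yields
\begin{equation}
\label{eq:stokes}
\int\chi\,\Psi\,e^{\ii\tau\Phi}(1+\beta)\,\dd\hat z=O(e^{-c\tau})\qquad\text{as }\tau\to\infty,
\end{equation}
where \(|\beta|\le1/4\) on the support of \(\chi\).

\textbf{Contradiction.} Take \(\tau=r_l^{-1/2}\) with \(l\) large. On the supports of the terms of~\eqref{eq:bumps} with index at least \(l\), we have \(\Phi=\ii\mu t^2+O(r_l)\), and so \(e^{\ii\tau\Phi}=e^{-\tau\mu t^2}(1+O(r_l^{1/2}))\). Each of these terms contributes a nonnegative real part to~\eqref{eq:stokes}. The \(l\)-th contributes at least \(cr_l^{\,l+n+1/4}\). The earlier terms contribute at most \(C\exp(-c\tau r_{l-1}^2)=C\exp(-cr_l^{-1/6})\) in absolute value. Hence
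\[
2^{-(l+n+1/4)6^l}\le C\exp\bigl(-c\,2^{6^{l-1}}\bigr),
\]
which is false for large \(l\).
\end{proof}

Fix any smooth pair of state costs, for instance a positive definite quadratic pair. Let \(\mathcal Q\) be the set of smooth pairs on \(\R^n\) with the same Taylor series at the origin. With the topology of locally uniform convergence of all derivatives, \(\mathcal Q\) is completely metrizable.

\begin{theorem}[Generic nonexistence in arbitrary dimension]
\label{thm:generic}
Under Assumption~\ref{ass:rank}, there is a dense \(G_\delta\) set of pairs in \(\mathcal Q\) with the following property. For every open set \(\Omega\) that meets \(\Sigma\), equation~\eqref{eq:time} has no \(C^{1,1}\) solution on \((0,\infty)\times\Omega\) such that \(V(\cdot,z)\) is bounded for each \(z\). In particular, no neighborhood of the origin carries a stationary or time-dependent feedback Nash equilibrium with continuous feedback and values in this class.
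\end{theorem}
\begin{proof}
Let \(\Sigma_0\) be a countable dense subset of \(\Sigma\setminus\{0\}\). For \(z_0\in\Sigma_0\) and an integer \(L\ge1\), let \(\mathcal S(z_0,L)\) be the set of pairs for which~\eqref{eq:time} has a solution on the closed ball of radius \(1/L\) about \((0,z_0)\) with
\[
\|V\|_{C^{1,1}}\le L,\qquad|\Im B^\top\nabla V(0,z_0)|\ge1/L .
\]
This set is closed by the Arzel\`a--Ascoli theorem. Using a cutoff supported away from the origin, any pair in \(\mathcal Q\) can be approximated by pairs in \(\mathcal Q\) that are polynomial near \(z_0\). Adding~\eqref{eq:bumps} with large \(l_0\) to the first cost and applying Lemma~\ref{lem:bumps}, we see that \(\mathcal S(z_0,L)\) has empty interior. The set \(\{q_1(z_0)=q_2(z_0)\}\) is also closed with empty interior. By Baire's theorem, the complement of the union of all these sets is a dense \(G_\delta\).

Take a pair in this complement, a \(C^{1,1}\) solution on \((0,\infty)\times\Omega\), and \(z_0\in\Sigma_0\cap\Omega\). Since~\eqref{eq:time} is invariant under time translation, \(B^\top\nabla V(t,z_0)\) is real for every \(t\). As \(Az_0\in\operatorname{Range}B\), the imaginary part of~\eqref{eq:time} reduces to \(\partial_t\Im V(t,z_0)=-\Im q(z_0)\ne0\). Hence \(V(\cdot,z_0)\) is unbounded.
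\end{proof}

\section{An Explicit Example}
\label{sec:example}
In this section, we perturb a certified LQ game with jumps. Take \(f=0\), \(b_1=b_2=1\), \(\Lambda=1\), and \(\gamma=1/2\). Two players thus push a unit mass whose velocity is halved at the times of a Poisson process. For \(\nu\ge0\), let
\[
q_1=\tfrac{1+\nu}4x^2+\tfrac78y^2+h_1(x),\qquad q_2=\tfrac14x^2+\tfrac78y^2+h_2(x).
\]
For \(h_1=h_2=0\), this is the LQ game of~\cite{wang} with no diffusion, no control in the jumps, and, in the compensated notation used there,
\[
A=\begin{bmatrix}0&1\\0&-\frac12\end{bmatrix},\quad B_1=B_2=\begin{bmatrix}0\\1\end{bmatrix},\quad E=\begin{bmatrix}0&0\\0&-\frac12\end{bmatrix},\quad R_{11}=R_{12}=R_{21}=R_{22}=\tfrac12 .
\]
Let \(\mathcal T\) be the policy-iteration map on linear gains. The certificate of~\cite[Assumption~2 and Theorem~1]{wang} requires a closed ball of radius \(\delta\) about \(K^{(0)}\), consisting of mean-square stabilizing gains with nonsingular improvement matrix, on which \(\|D\mathcal T\|\le\bar q<1\), together with \(\|\mathcal T(K^{(0)})-K^{(0)}\|\le(1-\bar q)\delta\). It guarantees geometric convergence to a closed-loop Nash equilibrium.

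For \(\nu=0\), direct substitution shows that \(V_1=V_2=\frac58x^2+\frac12xy+\frac12y^2\) solves~\eqref{eq:hj}, with gains \(K_1^{(0)}=K_2^{(0)}=[-\frac12,-1]\). This positive definite value is a Lyapunov function, so the gains are mean-square stabilizing. The two costs coincide, so each Hamiltonian is stationary in both controls. The derivative formula~\cite[Lemma~6]{wang} then gives \(D\mathcal T(K^{(0)})=0\). The improvement matrix is constant, and \(\mathcal T\) is jointly smooth in \(\nu\) and the gains. For any \(\bar q\in(0,1)\), choosing first \(\delta\) and then \(\nu>0\) small therefore makes the certificate hold.

Fix such a \(\nu\), and put \(\Theta(x)=e^{-1/x^2}\sum_{l\ge1}e^{-2^{l/2}}e^{\ii2^lx}\), with \(\Theta(0)=0\). All derivatives of \(\Theta\) are bounded on \(\R\) and vanish at \(0\). By Hadamard's gap theorem and Schwarz reflection, \(\Re\Theta\) is nowhere analytic. In each case below, the state costs are uniformly convex and satisfy Assumption~\ref{ass:cost} for all small \(\epsilon>0\).
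\begin{enumerate}
\item Let \(h_1=\epsilon\Re\Theta\) and \(h_2=0\). The game has the same Taylor series at the origin as the certified one. By Theorem~\ref{thm:nonexistence}(iii), it has no regular feedback Nash equilibrium on any neighborhood of the origin. By Remark~\ref{rem:pi}, the values generated by policy iteration cannot converge in \(C^1\) near any nonzero rest point.
\item Let \(h_2=0\), and give player~1 the soft wall \(h_1=\epsilon e^{-1/(x-1)}\) for \(x>1\), with \(h_1=0\) for \(x\le1\). By Theorem~\ref{thm:nonexistence}(ii), the game on \(\R^2\) has no stationary equilibrium with locally Lipschitz feedback.
\item Let \(h_1=\epsilon\Re\Theta\) and \(h_2=\epsilon\Im\Theta\). Both costs are nowhere analytic, but \(h_1+\ii h_2\) is one-sided analytic at every \(x_0\ne0\). By Theorem~\ref{thm:criterion}, the HJ system again has a \(C^1\) solution near each nonzero rest point.
\end{enumerate}

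\section{Conclusion}
\label{sec:conclusion}
With a shared actuator and a common effort cost, the HJ system of a two-player game is one complex equation. For second-order plants with analytic drift and velocity-damping jumps, we determined exactly which smooth position costs make it solvable near a rest point where the state costs differ. For coercive costs that differ at nonzero rest points, one analytic and one nowhere analytic position cost exclude every regular stationary equilibrium. For jump-free linear plants of any dimension with \(\operatorname{rank}[B,AB]=2m\), generic smooth costs exclude \(C^{1,1}\) values bounded in time, even with time-dependent feedback. By the example, no certificate computed from the Taylor series of a smooth game at the origin can both accept that LQ game and guarantee a regular equilibrium. Open questions include the exact criterion for unequal effort weights and in higher dimensions, the effect of degenerate Brownian noise, and the existence of equilibria outside the regular class.

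\end{document}
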